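# A SHORT PROOF FOR TESTING OUTLIERS IN A HIDDEN FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An outlier of a function is a value that it rarely takes. In the problem of Testing for Hidden Function's Outliers (HFO), an adversary hides a function $f:[N]\to[M]$ with at most $\ell$ values. A user, who fixes a list of OR-queries in advance, must recover every preimage of size at most $k$. The paper that introduced the problem solves it in deterministic polynomial time with $(k+\ell)k\ell\operatorname{polylog}(N,M)$ queries, using polynomials over two finite fields and estimates on primes. We prove this theorem from one greedy rule: put an element in the lightest bin, then double the weights in that bin. The proof needs no algebra, number theory or probability, and invokes no outside result. It gives $O(k\ell(k\log N+\ell\log M))$ queries, which improves the original bound by a factor of $\Omega(\log NM)$. We also recover fault tolerance, and correct the accompanying lower bound.

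## 1 INTRODUCTION

Non-adaptive group testing identifies a small hidden set by asking which sets from a fixed list intersect it. Since Kautz & Singleton (1964), a standard way to obtain such a list has been to start from a code whose words agree in few positions. *Testing for Outliers in a Hidden Function* (Anonymous, n.d.), called *the HFO paper* below, extends this approach from sets to functions. The new difficulty is that frequent values may have huge preimages, which must not mask the rare ones.

This note gives a short, self-contained proof of the main theorem of that paper.

### 1.1 THE HFO PROBLEM

Write $[n]=\{0,\dots,n-1\}$. Logarithms are binary unless a base is shown. The parameters are integers $N,M\ge2$, $1\le k\le N$ and $1\le\ell\le M$. The hidden function $f:[N]\to[M]$ satisfies $|f([N])|\le\ell$, and we identify it with its set of pairs $(x,f(x))$. A value $y\in[M]$ is *$k$-rare* if $|f^{-1}(y)|\le k$.

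A *query* is a set $Q\subseteq[N]\times[M]$. Its *feedback* is 1 if $Q\cap f\ne\emptyset$, and 0 otherwise. A *query system* (QS) is a list of queries that depends only on the parameters. It *solves $(N,M,\ell,k)$-HFO* if, for every such $f$, the feedback determines the list of pairs $(y,f^{-1}(y))$ over all $k$-rare $y$.

### 1.2 TECHNICAL CONTRIBUTION

Theorem 1 of the HFO paper states that $(N,M,\ell,k-1)$-HFO can be solved with $O((k+\ell)k\ell\cdot\Lambda)$ queries, where

$$
\Lambda=\frac{\log NM}{\log\min\{k,\ell\}}\cdot\frac{\log N}{\log k}\cdot\frac{\log M}{\log\ell}\cdot(\log k+\log\log N)(\log\ell+\log\log M),
$$

and that construction and decoding take deterministic time polynomial in $N,M$.

Theorem 1 below, applied with threshold $k-1$, gives the same guarantees with $O((k+\ell)k\ell\log NM)$ queries. This is stronger throughout the range $2\le k\le N+1$, $2\le\ell\le M$ in which the original statement is meaningful. Indeed, dropping the $\log\log$ terms and using $\min\{k,\ell\}\le\min\{N,M\}^2$ gives

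$$
\Lambda\ \ge\ \log NM\cdot\frac{\log N\log M}{2\log\min\{N,M\}}\ \ge\ \tfrac14\log^2 NM .
$$

Two ideas are kept from the HFO paper: the use of one code for arguments and another for values, and the decoder. The simplification is in how the codes are obtained and combined. The original proof finds two prime fields by Bertrand's postulate and counts roots of polynomials over each. It then repeats both codes periodically to reach a common length, encodes pairs of symbols by products of primes, and bounds those products by the prime number theorem. Here one greedy procedure produces both codes at the same length, and one inequality analyzes it.

The greedy rule is not new. It is the exponential potential that Raz, Reingold & Vadhan (2002) use to build weak designs by conditional expectations, phrased here without probability. The contribution is the observation that this rule can replace all the machinery above.

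### 1.3 WHY KNOWN TOOLS GIVE WEAKER BOUNDS OR LONGER PROOFS

Taking all products of a group test for arguments with a group test for values solves HFO, but with about $k^2\ell^2$ queries. A cubic bound requires the two codes to share their positions. For Reed–Solomon codes this takes extra work, because their length is tied to their alphabet size.

The linear codes of Porat & Rothschild (2011) do not have this restriction, and could replace our greedy codes up to constant factors. Their construction, however, uses finite fields, a Chernoff bound and conditional binomial tail probabilities.

Jurdziński et al. (2017, Lemma 3) prove the existence of selectors that isolate an element in one cluster while avoiding $\ell$ other clusters. Their selectors have an additional witness property and size $O((k+\ell)\ell k^2\log N)$. The proof is a union bound over exponentially many events, and does not give a deterministic polynomial-time construction. See also Jurdziński & Kowalski (2025) for related query systems.

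**Paper overview.** Section 2 contains the algorithms and the entire proof of the main theorem. Section 2.1 adds fault tolerance. Section 3, which is independent of Section 2, treats the lower bound. Appendix A discusses limitations.

## 2 A GREEDY UNIVERSAL QS FOR HFO

**Main ideas.** The queries are grouped into $t$ *rounds*, all fixed in advance. Each round splits the arguments into $6k$ bins and the values into $6\ell$ bins, and queries every product of an argument bin with a value bin. Thus each pair $(x,y)$ lies in exactly one query per round. The bins are filled so that two elements seldom share one: each time $x$ meets an earlier element, the cost of meeting it again doubles. The decoder discards every pair that lies in a query with feedback 0.

> **Procedure** $\mathrm{Spread}(n,r,t)$. This returns maps $h_1,\dots,h_t:[n]\to[6r]$, where $h_i(x)$ is the bin of $x$ in round $i$. For $x=0,\dots,n-1$ in turn:
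>
> 1. Reset the weight of every $x'<x$ to 1.
> 2. For $i=1,\dots,t$: choose the first bin of round $i$ in which the elements $x'<x$ have the least total weight, double their weights, and put $x$ in that bin.
>
> **Input:** $N,M,\ell,k$.
>
> **Bins:** Let $t=4(k\lceil\log N\rceil+\ell\lceil\log M\rceil)$, $\ (u_i)=\mathrm{Spread}(N,k,t)$ and $(v_i)=\mathrm{Spread}(M,\ell,t)$.
>
> **Output:** The queries $u_i^{-1}(a)\times v_i^{-1}(b)$, for $1\le i\le t$, $a\in[6k]$, $b\in[6\ell]$.

Figure 1: The construction algorithm.

> **Filter:** For each $y\in[M]$, let $V_y$ be the set of $x\in[N]$ such that all $t$ queries containing $(x,y)$ have feedback 1.
>
> **Output:** All pairs $(y,V_y)$ with $|V_y|\le k$.

Figure 2: The decoding algorithm.

**Theorem 1.** *The algorithms in Figures 1 and 2 solve $(N,M,\ell,k)$-HFO with*

$$144\,k\ell\,\bigl(k\lceil\log N\rceil+\ell\lceil\log M\rceil\bigr)$$

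*queries. Both are deterministic and run in time polynomial in $N,M$.*

*Proof.* **Few collisions.** We first show:

$(*)$ *If $n\ge2$ and $t\ge4r\log n$, then any two distinct elements share a bin in fewer than $t/(2r)$ rounds of $\mathrm{Spread}(n,r,t)$.*

Let $x'<x$ share a bin in $c$ rounds, and follow the weights while $x$ is being placed. Their total starts below $n$. Each round multiplies it by at most $1+\frac1{6r}$, since only the lightest of $6r$ bins is doubled. At the end, $x'$ alone has weight $2^c$. Since $e^{1/6}<2^{1/4}$,

$$
2^c\ <\ n\Bigl(1+\frac1{6r}\Bigr)^t\ \le\ 2^{t/(4r)}\,e^{t/(6r)}\ <\ 2^{t/(2r)} .
$$

This proves $(*)$. By the choice of $t$, it applies to both $(u_i)$ and $(v_i)$.

**From few collisions to correct decoding.** A query containing a pair of $f$ has feedback 1, so $f^{-1}(y)\subseteq V_y$ for every $y$. Hence only $k$-rare values are output. It remains to show that if $y$ is $k$-rare and $f(x)\ne y$, then $x\notin V_y$.

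Suppose that, in some round, the query containing $(x,y)$ has feedback 1. Then it contains a pair $(x',f(x'))$, and there are two cases.

- If $f(x')=y$, then $x$ shares a bin with one of the at most $k$ elements of $f^{-1}(y)$.
- If $f(x')\ne y$, then $y$ shares a bin with one of the at most $\ell$ elements of $f([N])\setminus\{y\}$.

By $(*)$, each case occurs in fewer than $t/2$ rounds. So in some round the feedback is 0, and $x\notin V_y$.

**Number of queries and running time.** There are $6k\cdot6\ell\cdot t$ queries, as claimed. $\mathrm{Spread}$ makes $nt$ choices, each using $O(n+r)$ additions and comparisons of integers below $n2^t$. Listing the queries and decoding each require one pass over the $NMt$ triples $(x,y,i)$. Since $k\le N$ and $\ell\le M$, all of this is polynomial in $N,M$. $\square$

### 2.1 TOLERATING FAULTY FEEDBACK

Suppose the adversary may flip any $\alpha$ feedback bits. Run Figure 1 with $2k$ and $2\ell$ in place of $k$ and $\ell$, and with

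$$t=8(k\lceil\log N\rceil+\ell\lceil\log M\rceil)+4\alpha .$$

By $(*)$, each of the two cases above now occurs in fewer than $t/4$ rounds. A pair $(x,y)\notin f$ with $y$ $k$-rare therefore lies in more than $t/2\ge2\alpha$ queries whose true feedback is 0, and more than $\alpha$ of these are reported as 0. A pair of $f$ lies in at most $\alpha$ queries reported as 0.

So Figure 2 remains correct if $V_y$ consists of those $x$ for which at most $\alpha$ queries containing $(x,y)$ are reported as 0. The number of queries is $O(k\ell(k\log N+\ell\log M+\alpha))$.

## 3 A CORRECTED LOWER BOUND ON THE LENGTH OF A QS FOR HFO

The HFO paper complements its main theorem with a lower bound of $\Omega(\ell\cdot\min\{k^2\log_kN,N\})$ (its Theorem 2). This cannot hold for all parameters. For $k=N$ and $\ell=M$ it reads $\Omega(NM)$, yet the $N\lceil\log M\rceil$ queries $\{x\}\times\{y:\text{bit } j \text{ of } y \text{ is } 1\}$ determine all of $f$. The bound becomes true when $\ell$ multiplies only the first term of the minimum.

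Like the HFO paper, we find $\ell$ disjoint group testing schemes among the queries. A family of subsets of a set $X$ is *$k$-disjunct* if, for every $K\subseteq X$ with $|K|\le k$ and every $x\in X\setminus K$, some member contains $x$ and misses $K$. For $|X|\ge2$, such a family has $\Omega(\min\{k^2\log_{k+1}|X|,|X|\})$ members (Chaudhuri & Radhakrishnan, 1996; Clementi et al., 2001).

**Theorem 2.** *For $\ell\ge2$, every QS solving $(N,M,\ell,k)$-HFO has $\Omega(\min\{\ell k^2\log_{k+1}N,\ N\})$ queries.*

*Proof.* We may assume there are fewer than $N/4$ queries. We consider only functions into $[\ell]$, and so delete from the queries all pairs with other values.

**Grouping the queries.** Initially all arguments are *free*. Scan the queries in order, and in each one look at the pairs whose arguments are still free.

- If there are none, do nothing.
- If they all have the same value $y$, the query *reserves* one of them and joins the class $C_y$.
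- Otherwise, the query reserves two of them with different values.

Arguments of reserved pairs stop being free, so different queries reserve different arguments. The set $X$ of arguments that are free at the end has size greater than $N/2$.

**Each class is disjunct.** Fix $y\in[\ell]$. Every query outside $C_y$ that reserved anything reserved a pair with value other than $y$. Choose one such pair for each of these queries, and extend the chosen pairs to a function $g:[N]\to[\ell]\setminus\{y\}$. For $K\subseteq X$, let $f_K$ equal $y$ on $K$ and $g$ elsewhere. A query outside $C_y$ has the same feedback for all $f_K$: either its chosen pair belongs to every $f_K$, or it has no argument in $X$.

Let $|K|\le k$ and $x\in X\setminus K$. The functions $f_K$ and $f_{K\cup\{x\}}$ require different outputs, so some $Q\in C_y$ distinguishes them. The second function arises from the first by replacing $(x,g(x))$ with $(x,y)$. We have $(x,g(x))\notin Q$, because $x$ was free when $Q$ joined $C_y$. Hence $Q$ contains $(x,y)$ and misses $f_K\supseteq K\times\{y\}$.

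The sets $\{x\in X:(x,y)\in Q\}$, for $Q\in C_y$, are thus $k$-disjunct. Summing the quoted bound over the $\ell$ disjoint classes proves the theorem. $\square$

## REFERENCES

Anonymous. Testing for outliers in a hidden function. Manuscript, n.d.

S. Chaudhuri and J. Radhakrishnan. Deterministic restrictions in circuit complexity. In *STOC*, pp. 30–36, 1996.

A. E. F. Clementi, A. Monti, and R. Silvestri. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*, pp. 709–718, 2001.

T. Jurdziński and D. R. Kowalski. Searching for and avoiding hidden sets using queries with local feedback. In *AAAI*, 2025.

T. Jurdziński, D. R. Kowalski, M. Różański, and G. Stachowiak. Deterministic digital clustering of wireless ad hoc networks. arXiv:1708.08647, 2017.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377, 1964.

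E. Porat and A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Transactions on Information Theory*, 57(12):7982–7989, 2011. arXiv:0712.3876.

R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 65(1):97–128, 2002.

# APPENDIX

## A DISCUSSION AND LIMITATIONS

**Remaining gaps.** Theorems 1 and 2 match within a factor of $O(\log(k+1))$ when $\ell\log M\le k\log N$ and $\ell k^2\log_{k+1}N\le N$. No optimality is claimed outside this range.

**Explicitness.** The bins of an element depend on those of all earlier elements, whereas a Reed–Solomon codeword can be computed on its own. The theorem of the HFO paper requires only total time polynomial in $N,M$, which Theorem 1 provides. An application that needs single entries of the QS without building the whole table may still prefer algebraic codes.
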